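# Provable Memorization Capacity of Masked Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked language model has memorized a corpus when it can restore any passage from any subset of tokens that identifies the passage. For a corpus of $T$ tokens in dimension $d$, context length $n$ and $m$ masks, Kim et al. (2023) showed that $\tilde O\big(d+n+\sqrt{n\binom nm T}\big)$ parameters suffice. This is exponential in $n$ at a fixed masking rate. We prove that $\tilde O(d+\sqrt T)$ parameters suffice, for every $n\le T$ and for all $2^n$ masking patterns at once. When the visible tokens fit several passages, the construction returns exact counts, which give the global minimizer of the masked training loss on any corpus. Up to logarithmic factors and the input embedding, the bound is optimal for hardmax Transformers with arbitrary real weights. For weights of about $B\le\sqrt T$ bits, we show that the optimal count is $\tilde\Theta(T/B)$ under both softmax and hardmax.

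## 1 Introduction

Filling in masked tokens is the training objective of BERT (Devlin et al., 2019) and of masked diffusion language models (Austin et al., 2021; Sahoo et al., 2024). Such models can reproduce their training data from heavily masked cues (Elgorni & Lucibello, 2026). The model size needed for this behavior is poorly understood.

Memorization of complete inputs is understood much better. Kim et al. (2023) proved that $\tilde O(d+n+\sqrt{nN})$ parameters store $N$ sequence-to-sequence examples of length $n$. Kajitsuka & Sato (2025) removed the additive $n$ and proved a matching lower bound for hardmax attention. Both constructions hash the input to a scalar and look that scalar up in a table.

Masking defeats this method, because one passage now gives rise to exponentially many inputs with unrelated hashes. Kim et al. (2023) store each of them separately. Their bound for a corpus of length $T$ therefore rises from $\tilde O(d+n+\sqrt T)$ for autoregressive modeling to $\tilde O\big(d+n+\sqrt{n\binom nm T}\big)$ for masked modeling. Keeping the corpus explicitly in the weights avoids the exponential factor but loses the square root. This leaves two questions. Does the square-root law survive when a memory must be found from an arbitrary fragment? If so, what is the price of long contexts and many masks?

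We show that the law survives and that the price is at most polylogarithmic. The key component is a search that examines all $T$ windows of the corpus in $\tilde O(\sqrt T)$ layers. It evaluates a low-degree filter on about $\sqrt T$ segments of the corpus simultaneously. For every input, the filter fails on fewer than $n$ segments, and it reports which ones. Each token position then repairs one of them.

Our contributions are as follows.

- We prove that a Transformer of constant width with $\tilde O(d+\sqrt T)$ parameters memorizes masked language modeling, for any context length and any number of masks.
- We prove matching lower bounds and determine the tradeoff between size and precision for every precision up to $\sqrt T$ bits.
- We obtain the exact minimizer of the masked loss without any distinctness assumption. We also show that sequence-to-sequence memorization tolerates erased inputs at no extra polynomial cost.

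### 1.1 Related works

**Memorization capacity.** Park et al. (2021) and Vardi et al. (2022) gave sublinear constructions for ReLU networks, based on the bit extraction of Bartlett et al. (1998). The closest works to ours are Kim et al. (2023), whose Theorem D.1 we improve, and Kajitsuka & Sato (2025). Our hardmax lower bound uses the counting method of Bartlett et al. (1998), which Kajitsuka & Sato (2025) and Yang et al. (2026) adapted to attention.

**Recall from corrupted inputs.** Kim, Moon & Yun (2025) study ReLU networks that memorize Euclidean balls around data points. Their upper bounds are sublinear in the number of points only for small radii. Elgorni & Lucibello (2026) analyze a one-layer masked diffusion model as an associative memory for random patterns. Blunda et al. (2026) represent the minimizer of the empirical masked loss by a ReLU network whose size is linear in the support of the data. We know of no published bound for masked language modeling that is sublinear in $T$ at a constant masking rate.

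**Algorithmic tools.** We borrow several classical ideas. Matching with wildcards by integer multiplication is due to Fischer & Paterson (1974). Replacing a disjunction by random parities is due to Razborov (1987) and Smolensky (1987). Modulus-amplifying polynomials come from Toda (1991) and Beigel & Tarui (1994). Abboud et al. (2015) and Chan & Williams (2016) applied such polynomials to batches of partial match and orthogonality queries. Running many computations inside one integer by the Chinese remainder theorem is standard, for example in homomorphic encryption (Cheon et al., 2013).

## 2 Preliminaries

We first fix the notation and the architecture, which is that of Kim et al. (2023).

### 2.1 Notation

The corpus length is $T$, the context length is $n\le T$, the token dimension is $d$, and labels are at most $C\ge1$. The separation parameters $r$ and $\delta$ are defined in Section 3.1. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide a fixed power of
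$$\lambda=\log_2(2TCdr/\delta).$$
An integer is *short* if it has $\tilde O(1)$ bits. We write $[n]=\{1,\dots,n\}$, $\mathbb 1[\cdot]$ for an indicator, and $\sigma_R$ for the ReLU.

### 2.2 Transformer architecture

A Transformer $\mathcal N:\mathbb R^{d\times n}\to\mathbb R^{1\times n}$ consists of a tokenwise linear input embedding, a sequence of blocks, and a tokenwise linear output embedding. Each block applies the following two subblocks in order:
$$\boldsymbol Z\mapsto \boldsymbol Z+\sum_h \boldsymbol W^{(O)}_h\boldsymbol W^{(V)}_h\boldsymbol Z\,\sigma\big[(\boldsymbol W^{(K)}_h\boldsymbol Z)^\top(\boldsymbol W^{(Q)}_h\boldsymbol Z)\big],$$
$$\boldsymbol Z\mapsto \boldsymbol Z+\boldsymbol W^{(2)}\sigma_R\big(\boldsymbol W^{(1)}\boldsymbol Z+\boldsymbol b^{(1)}\mathbf 1^\top\big)+\boldsymbol b^{(2)}\mathbf 1^\top .$$
Here $\sigma$ is the columnwise softmax or hardmax, and hardmax averages over ties. We add to the input a positional encoding $\boldsymbol E=\boldsymbol e\,(1,2,\dots,n)$, and we count the entries of $\boldsymbol e\in\mathbb R^d$ as weights.

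The *depth* is the number of blocks. The *width* is the largest of the embedding dimension, the total head size and the feedforward dimension. *Parameters* are nonzero weights. The *bit complexity* is at most $B$ if every weight equals $a2^{-b}$ for integers $|a|\le 2^B$ and $0\le b\le B$.

## 3 Memorization Capacity of Masked Language Models

We now define the task, state the upper and lower bounds, and outline the construction.

### 3.1 Problem setting

A corpus is a sequence of tokens $\boldsymbol x_1,\dots,\boldsymbol x_T\in\mathbb R^d$ with labels $y_1,\dots,y_T\in\{0,\dots,C\}$. In language modeling, $y_u$ is the dictionary index of $\boldsymbol x_u$. Let $\mathcal V$ be the set of tokens that occur, and let $V=|\mathcal V|\le T$. Masking replaces a token by a fixed vector $*\notin\mathcal V$.

**Definition 3.1.** Let $r\ge1$ and $0<\delta\le1$. The corpus is *tokenwise $(r,\delta)$-separated* if the vectors in $\mathcal V\cup\{*\}$ have norm at most $r$ and pairwise distance at least $\delta$.

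The *window* with start $t$ is $(\boldsymbol x_{t+1},\dots,\boldsymbol x_{t+n})$. We fix a nonempty set $\mathcal T\subseteq\{0,\dots,T-n\}$ of admissible starts. By default all starts are admissible.

**Definition 3.2.** A *query* is any sequence $\boldsymbol Q=(\boldsymbol q_1,\dots,\boldsymbol q_n)\in(\mathcal V\cup\{*\})^n$. Its set of *matches* is
$$\mathcal M(\boldsymbol Q)=\big\{t\in\mathcal T:\ \boldsymbol q_i\in\{\boldsymbol x_{t+i},*\}\text{ for all }i\in[n]\big\}.$$

**Definition 3.3.** A Transformer *memorizes the corpus with $m$ masks* if it outputs $(y_{t+1},\dots,y_{t+n})$ on every query obtained by masking $m$ tokens of an admissible window $t$. The corpus is *$m$-decodable* if any two admissible windows differ in more than $m$ positions.

Decodability says that all masked windows are distinct. It is the assumption of Kim et al. (2023, Theorem D.1).

### 3.2 Main results

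Our main theorem specifies the output on every query.

**Theorem 3.1.** *Consider any tokenwise $(r,\delta)$-separated corpus, any $n\le T$ and any $\mathcal T$. There are a Transformer $\mathcal N$ and a positional encoding $\boldsymbol E$ with the following properties, under both softmax and hardmax.*

1. *(Any corpus) For every query $\boldsymbol Q$ and every $k\in[n]$,*
$$\mathcal N(\boldsymbol Q+\boldsymbol E)[1,k]=\sum_{t\in\mathcal M(\boldsymbol Q)}y_{t+k}.$$
2. *(Decodable corpus) $\mathcal N$ memorizes the corpus with $m$ masks, simultaneously for every $m$ for which the corpus is $m$-decodable.*

*The Transformer has constant width, depth $\tilde O(\sqrt T)$ and bit complexity $\tilde O(\sqrt T)$. In particular, it has $\tilde O(d+\sqrt T)$ parameters.*

We sketch the proof in Section 3.3 and give it in full in Appendix A. The lower bounds, proved in Appendix C, already hold for a vocabulary of two tokens.

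**Theorem 3.2.** *Let $100\ln T\le n\le T/2$ and $1\le m\le n/5$. Fix a mask vector and two tokens, labeled $0$ and $1$. Suppose that every $m$-decodable corpus of length $T$ over these tokens is memorized with $m$ masks by some Transformer with at most $W$ parameters.*

1. *If these are softmax Transformers of bit complexity at most $B$, then $W\,(B+\log(2dW))=\Omega(T)$. The same holds for hardmax.*
2. *If these are hardmax Transformers with arbitrary real weights, then*
$$W=\Omega\left(\sqrt{\frac{mT}{n\log(dT)}}\right).$$

**Remark 3.3. *Fixed bit complexity.*** Like the earlier square-root constructions, Theorem 3.1 uses long weights. For any integer $1\le B\le\sqrt T$, the same outputs are attainable with bit complexity $\tilde O(B)$ and $\tilde O(d+T/B)$ parameters. Appendix B has the statement and proof.

**Remark 3.4. *Tightness.*** Leave aside the $d$ weights of the input embedding, and let $n$ and $m$ be as in Theorem 3.2. At bit complexity $\tilde O(B)$, the optimal parameter count is $\tilde\Theta(T/B)$, whether one token or a fifth of all tokens is masked. For hardmax at a constant masking rate, such as 15%, it is $\tilde\Theta(\sqrt T)$ even with unlimited precision. We do not claim a lower bound for softmax with unlimited precision.

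**Remark 3.5. *Comparison against earlier bounds.*** Theorem 3.1 removes the factor $\sqrt{n\binom nm}$ and the additive $n$ from the masked bound of Kim et al. (2023). The result is no larger than their autoregressive bound, up to logarithmic factors. A fully-connected network needs $n$ parameters merely to produce $n$ nonzero outputs, so it cannot match the theorem when $n$ is polynomially larger than $d+\sqrt T$.

### 3.3 Proof sketch

We cut the starts into $P=\lceil\sqrt T\rceil$ *segments* of length $K=2P$. Bit extraction reads about one bit per layer at each position, so for small $n$ we cannot afford to read one test result per window. The construction has four stages.

- **Stage 1. Mismatch Counts.** We express the disagreement between the query and window $t$ as an inner product $D_t$, which vanishes exactly at matches.
- **Stage 2. Parity Filter.** We replace the test $D_t=0$ by $O(\log T)$ random parity checks. The contribution of a segment becomes a polynomial of polylogarithmic degree. A second polynomial detects whether any window in the segment passed the checks wrongly.
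- **Stage 3. Packed Scan.** We give the segments coprime moduli and superimpose them in one list of constants. A single scan of this list evaluates the polynomials of all segments. Their low degree keeps the results short enough to decode.
- **Stage 4. Repair.** We assign each segment with a wrong pass to its own token position, which recomputes that segment exactly.

If $n\ge P$, there are enough positions to treat every segment by Stage 4, and we skip Stages 2 and 3.

The new step is the pairing of Stages 2 and 4. There may be $(T+1)^n$ queries, so a union bound that rules out all errors needs about $n\log T$ checks, and the degree then grows with $n$. Instead we give the segments independent checks. The probability that $n$ segments fail on the same query is then below $(T+1)^{-n}$. Since the $n$ positions share their parameters, repairing $n$ segments costs no more than repairing one.

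## 4 Memorization Capacity in Other Tasks

Theorem 3.1 allows arbitrary labels and arbitrary admissible starts. We use this freedom in two further settings. The proofs are in Appendix D.

### 4.1 Masked diffusion

Masked diffusion uses masking rates up to 100%, so queries are often ambiguous. Memorization then means attaining the least possible training loss. Draw $t$ uniformly from $\mathcal T$, draw an independent set $\mathcal S\subseteq[n]$ from any distribution, and let $\boldsymbol Q$ be window $t$ masked on $\mathcal S$. For a weight function $w\ge0$, the loss of a predictor $p$ is
$$\mathcal L(p)=\mathbb E\Big[-w(\mathcal S)\sum_{k\in\mathcal S}\log p_k(\boldsymbol x_{t+k}\mid\boldsymbol Q)\Big].$$

**Theorem 4.1.** *For every tokenwise $(r,\delta)$-separated corpus, there is a Transformer with $V$ output rows and $\tilde O(d+V\sqrt T)$ parameters with the following property. Its output columns, each divided by its sum, minimize $\mathcal L$ over all predictors. The same Transformer works for every distribution of $\mathcal S$ and every $w$.*

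The factor $V$ arises only from listing a whole distribution. With all labels equal to $1$, Theorem 3.1 outputs $|\mathcal M(\boldsymbol Q)|$. Every conditional probability of the empirical window distribution is therefore a ratio of two outputs of one Transformer with $\tilde O(d+\sqrt T)$ parameters.

### 4.2 Sequence-to-sequence mappings with erased inputs

**Theorem 4.2.** *Let $(\boldsymbol X^{(i)},\boldsymbol Y^{(i)})\in\mathbb R^{d\times n}\times[C]^{1\times n}$ for $i\in[N]$. Suppose that the input tokens and the mask vector are $(r,\delta)$-separated. There is a Transformer with $\tilde O(d+\sqrt{nN})$ parameters that outputs $\boldsymbol Y^{(i)}$ on every masking of $\boldsymbol X^{(i)}$ that is not also a masking of another input.*

Up to logarithmic factors, this is the count that Kajitsuka & Sato (2025) obtain for intact inputs.

## 5 Conclusions

A Transformer with $\tilde O(d+\sqrt T)$ parameters can retrieve any window of a corpus from any fragment that identifies it, and can count the candidates when the fragment is ambiguous. Together with the lower bounds, this determines the size needed for masked language modeling at every precision up to $\sqrt T$ bits. The results concern representation and do not address whether training finds these weights. We leave open whether the factor $V$ in Theorem 4.1 can be made additive, and whether exact denoising of substituted tokens is equally cheap.

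## References

A. Abboud, R. Williams, and H. Yu. More applications of the polynomial method to algorithm design. *SODA*, 2015.

J. Austin, D. Johnson, J. Ho, D. Tarlow, and R. van den Berg. Structured denoising diffusion models in discrete state-spaces. *NeurIPS*, 2021.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8), 1998.

R. Beigel and J. Tarui. On ACC. *Computational Complexity*, 4, 1994.

L. Blunda, T. Farghly, U. Simsekli, and A. Durmus. Discrete diffusion models are minimax optimal under sparsity. arXiv:2610.19020, 2026.

T. Chan and R. Williams. Deterministic APSP, orthogonal vectors, and more: Quickly derandomizing Razborov–Smolensky. *SODA*, 2016.

J. H. Cheon, J.-S. Coron, J. Kim, M. S. Lee, T. Lepoint, M. Tibouchi, and A. Yun. Batch fully homomorphic encryption over the integers. *EUROCRYPT*, 2013.

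J. Devlin, M.-W. Chang, K. Lee, and K. Toutanova. BERT: Pre-training of deep bidirectional transformers for language understanding. *NAACL*, 2019.

F. Elgorni and C. Lucibello. A minimal masked diffusion language model as an associative memory. arXiv:2611.36479, 2026.

M. Fischer and M. Paterson. String-matching and other products. *SIAM–AMS Proceedings*, 7, 1974.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

T. Kajitsuka and I. Sato. On the optimal memorization capacity of Transformers. *ICLR*, 2025.

J. Kim, M. Y. Kim, and B. Mozafari. Provable memorization capacity of Transformers. *ICLR*, 2023.

Y. Kim, C. Moon, and C. Yun. The cost of robustness: Tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025.

S. Park, J. Lee, C. Yun, and J. Shin. Provable memorization via deep neural networks using sub-linear parameters. *COLT*, 2021.

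A. Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. *Mathematical Notes*, 41, 1987.

S. Sahoo, M. Arriola, Y. Schiff, A. Gokaslan, E. Marroquin, J. Chiu, A. Rush, and V. Kuleshov. Simple and effective masked diffusion language models. *NeurIPS*, 2024.

R. Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. *STOC*, 1987.

S. Toda. PP is as hard as the polynomial-time hierarchy. *SIAM Journal on Computing*, 20(5), 1991.

G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

G. Weiss, Y. Goldberg, and E. Yahav. Thinking like Transformers. *ICML*, 2021.

C. Yang, N. Srebro, and Z. Li. Tight sample complexity of Transformers. arXiv:2606.09731, 2026.

## A Proof of Theorem 3.1

We write the construction as a program, in the spirit of Weiss et al. (2021). Lemma E.2 converts programs into Transformers. Each stage has its own subsection, and Section A.5 combines them.

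**Programs.** A program has a constant number of registers, each holding one integer per position $k\in[n]$. Initially two registers hold $k$ and $\mathrm{id}(\boldsymbol q_k)$, and the others hold zero. Here $\mathrm{id}$ is the injective $O(\lambda)$-bit code on $\mathcal V\cup\{*\}$ given by Lemma E.2. The program is a fixed list of instructions, each executed at all positions at once:

- (I1) $u[k]\leftarrow\alpha v[k]+\beta w[k]+\gamma$, for integer constants that do not depend on $k$;
- (I2) $u[k]\leftarrow\max\{v[k],0\}$;
- (I3) $u[k]\leftarrow v[w[k]]$, where $w[k]\in[n]$.

The constants may depend on the corpus but not on the query. All loops below are unrolled, and the *length* is the number of instructions. The *word size* is at most $B_0$ if all constants and register values are at most $2^{B_0}$ in absolute value on every query.

We use five subroutines.

1. *Comparison.* We have $\mathbb 1[v\ge w]=\max\{v-w+1,0\}-\max\{v-w,0\}$.
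2. *Gating.* For a bit $b$ and $0\le v\le 2^{B_0}$, we have $bv=\max\{v-2^{B_0}(1-b),0\}$. So a product (bit)$\times$(constant)$\times$(register) of nonnegative numbers takes $O(1)$ instructions, however long they are. By clamping the address and gating, a read outside $[n]$ can be made to return zero.
3. *Digit reading.* If $0\le v<2^{h+1}$, compute $b=\mathbb 1[v\ge2^h]$ and subtract $2^hb$. Repeating this reads a number from its top bit, at $O(1)$ instructions per bit. Grouping the bits gives its digits in any base that is a power of two.
4. *Short arithmetic.* Products, quotients, remainders and individual bits of short nonnegative integers take $\tilde O(1)$ instructions, by the school methods.
5. *Strided sums.* For constants $\Delta$ and $c\le n$, let $\Sigma_c[k]=\sum_{i=0}^{c-1}v[k+i\Delta]$, where $v\ge0$ and terms outside $[n]$ are zero. This takes $\tilde O(1)$ instructions, using $\Sigma_{2c}[k]=\Sigma_c[k]+\Sigma_c[k+c\Delta]$ and $\Sigma_{c+1}[k]=v[k]+\Sigma_c[k+\Delta]$.

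### A.1 Stage 1: Mismatch counts

**Lemma A.1.** *There are $f=O(\lambda)$ pairs of $\{0,1\}$-valued functions $\phi_a,\psi_a$, for $0\le a<f$, with the following properties. The function $\psi_a$ does not depend on the query, and $\phi_a$ vanishes outside $[n]$. For every $t\ge0$, the number*
$$D_t=\sum_{i=1}^n\sum_{a=0}^{f-1}\phi_a(i)\,\psi_a(t+i)$$
*is zero if and only if $t\in\mathcal M(\boldsymbol Q)$. A position that holds a short integer $i$ can compute $\phi_a(i)$ in $\tilde O(1)$ instructions.*

*Proof.* Let $\phi_0(i)=\mathbb 1[i=1]$ and $\psi_0(u)=\mathbb 1[u-1\notin\mathcal T]$. This pair contributes $\mathbb 1[t\notin\mathcal T]$ to $D_t$. For each bit position $h$ of the code and each $b\in\{0,1\}$, add one pair:
$$\phi_a(i)=\mathbb 1\big[i\in[n],\ \boldsymbol q_i\ne *,\ \text{bit $h$ of }\mathrm{id}(\boldsymbol q_i)\text{ is }b\big],$$
$$\psi_a(u)=\mathbb 1\big[u\le T,\ \text{bit $h$ of }\mathrm{id}(\boldsymbol x_u)\text{ is not }b\big].$$
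For $t\in\mathcal T$, these pairs count the bits in which the visible tokens differ from window $t$. Computing $\phi_a(i)$ needs one instruction (I3) and short arithmetic. $\square$

Fix an integer $1\le P\le\lceil\sqrt T\rceil$ and put $K=2P$. For $0\le l<P$, segment $l$ consists of the starts $lK+j$ with $0\le j<K$. Set $y_u=0$ for $u>T$. The contribution of segment $l$ to output $k$ is
$$F_l(k)=\sum_{j=0}^{K-1}\mathbb 1[D_{lK+j}=0]\;y_{lK+j+k}.$$

### A.2 Stage 2: Parity filter

Stages 2 and 3 assume $n<P$. Let $R=\lceil\log_2((T+1)PK)\rceil+1$. Given bits $\rho_{l,s,u,a}$ for $s\in[R]$ and $u\in[2K]$, define
$$Z_{l,j,s}=\sum_{i=1}^n\sum_{a}\phi_a(i)\,\psi_a(lK+j+i)\,\rho_{l,s,j+i,a}.$$
The start $lK+j$ *passes* if $Z_{l,j,s}$ is even for all $s\in[R]$. Every match passes. A segment is *dirty* if it contains a start that passes but is not a match, and *clean* otherwise.

**Lemma A.2.** *The bits $\rho$ can be chosen so that every query has fewer than $n$ dirty segments.*

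*Proof.* Choose the bits independently and uniformly, and fix a query. If $D_{lK+j}>0$, then each $Z_{l,j,s}$ is a nonempty sum of distinct random bits. Different values of $s$ use different bits, so this start passes with probability $2^{-R}$. Hence a segment is dirty with probability at most $K2^{-R}$.

Different segments also use different bits, so they are dirty independently. There are at most $(T+1)^n$ queries. The probability that some query has at least $n$ dirty segments is therefore at most
$$(T+1)^n\binom Pn\big(K2^{-R}\big)^n\le\big((T+1)PK2^{-R}\big)^n<1.\qquad\square$$

Fix such bits. Let $\kappa$ be the least odd integer with $2^\kappa>K\max\{nf,C\}$. Define
$$A(z)=1+(z^\kappa-1)^\kappa,\qquad J_{l,j}=A\Big(\prod_{s=1}^R(1+Z_{l,j,s})\Big),$$
$$U_l=\sum_{j=0}^{K-1}J_{l,j}\,D_{lK+j},\qquad S_l(k)=\sum_{j=0}^{K-1}J_{l,j}\,y_{lK+j+k}.$$

**Lemma A.3.** *The numbers $U_l$ and $S_l(k)$ lie in $[0,H)$, where $H=2^\kappa(1+nf)^{R\kappa^2}$ is short. Segment $l$ is clean if and only if $2^\kappa$ divides $U_l$. If it is clean, then $F_l(k)=S_l(k)\bmod 2^\kappa$.*

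*Proof.* For $z\ge1$ we have $1\le A(z)\le z^{\kappa^2}$. Together with $0\le Z_{l,j,s}\le D_{lK+j}\le nf$, this gives the bounds.

If $z$ is odd, then $z^\kappa-1$ is even, so $A(z)\equiv1\pmod{2^\kappa}$. If $z$ is even, then $2^\kappa$ divides $z^\kappa$, so $A(z)\equiv1+(-1)^\kappa=0\pmod{2^\kappa}$. The product in $J_{l,j}$ is odd exactly when the start passes. Thus $J_{l,j}$ is congruent modulo $2^\kappa$ to the indicator of passing.

It follows that $U_l$ is congruent to the sum of $D_t$ over the passing starts of the segment. This sum lies in $[0,2^\kappa)$, and it is zero exactly when the segment is clean. In a clean segment the passing starts are the matches, so $S_l(k)\equiv F_l(k)$. Finally, $0\le F_l(k)\le KC<2^\kappa$. $\square$

### A.3 Stage 3: Packed scan

**Lemma A.4.** *Let $n<P$. A program of length and word size $\tilde O(P)$ produces at each position $k$ the pairs $(U_l,S_l(k))$, one at a time for $l=P-1,\dots,0$.*

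*Proof.* **Packing.** Let $\mu_l$ be the least power of the $(l+1)$-th prime that exceeds $H$. These moduli are short and pairwise coprime, so $M=\prod_l\mu_l$ has $\tilde O(P)$ bits. For $u\in[2K]$ and $s\in[R]$, the Chinese remainder theorem gives constants in $[0,M)$ such that, modulo every $\mu_l$,
$$\Theta_{0,u,a}\equiv\psi_a(lK+u),\qquad\Theta_{s,u,a}\equiv\psi_a(lK+u)\,\rho_{l,s,u,a},\qquad\Xi_u\equiv y_{lK+u}.$$
Define
$$\hat Z_{j,s}=\sum_{i=1}^n\sum_a\phi_a(i)\,\Theta_{s,j+i,a}\quad(0\le s\le R),\qquad\hat J_j=A\Big(\prod_{s=1}^R(1+\hat Z_{j,s})\Big),$$
$$\hat U=\sum_{j=0}^{K-1}\hat J_j\hat Z_{j,0},\qquad\hat S(k)=\sum_{j=0}^{K-1}\hat J_j\,\Xi_{j+k}.$$
Reduction modulo $\mu_l$ respects sums and products. Hence $\hat U\equiv U_l$ and $\hat S(k)\equiv S_l(k)\pmod{\mu_l}$ for every $l$. Since $\hat J_j\le(1+nfM)^{R\kappa^2}$, all these numbers have $\tilde O(P)$ bits.

**Scanning.** We use rounds $\beta=0,\dots,\lceil K/n\rceil-1$. In round $\beta$, position $k$ handles $j=\beta n+k-1$. Let $\mathcal I_\beta=\{\beta n+1,\dots,\beta n+2n-1\}$, which is contained in $[2K]$. For any register $v\ge0$,
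$$v\hat Z_{j,s}=\sum_{u\in\mathcal I_\beta}\sum_a\phi_a(u-j)\,\Theta_{s,u,a}\,v .$$
The constants on the right are the same at all positions, and only the gating bits differ. So every position can multiply a register by its own $\hat Z_{j,s}$ in $\tilde O(n)$ instructions.

Write $z=\prod_{s=1}^R(1+\hat Z_{j,s})$. The map $v\mapsto zv$ takes $R$ such multiplications, and $v\mapsto z^\kappa v-v$ takes $R\kappa$. Applying the latter map $\kappa$ times to $1$ and adding $1$ gives $\hat J_j$. All multiplied values are nonnegative, and a constant number of registers suffices. Positions with $j\ge K$ then replace $\hat J_j$ by zero.

Each position adds $\hat J_j\hat Z_{j,0}$ to a first accumulator. Then, for each $u\in\mathcal I_\beta$, position $k$ reads the value $\hat J_{u-k}$ from position $u-k-\beta n+1$, receiving zero if that address is outside $[n]$. It adds $\Xi_u$ times this value to a second accumulator.

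After all rounds, the second accumulator holds $\hat S(k)$. Summing the first accumulator over the positions and broadcasting the total gives $\hat U$. The length so far is $\lceil K/n\rceil\,\tilde O(n)=\tilde O(P)$.

**Unpacking.** Let $h_0=\tilde O(P)$ bound the number of bits of $\hat U$ and $\hat S(k)$. Let $\Lambda$ be the least power of two above $h_0\max_l\mu_l$, which is short. Read the bits $b_h$ of $\hat U$ and accumulate
$$\sum_{h<h_0}b_h\Pi_h,\qquad\text{where }\ \Pi_h=\sum_{l<P}(2^h\bmod\mu_l)\,\Lambda^l .$$
No carries occur in base $\Lambda$. So digit $l$ of the result is $\sum_hb_h(2^h\bmod\mu_l)$, which is congruent to $U_l$ modulo $\mu_l$. Since $0\le U_l<\mu_l$, reducing this short digit gives $U_l$.

Convert $\hat S(k)$ in the same way, and read the two results digit by digit. This takes $\tilde O(P)$ instructions. $\square$

### A.4 Stage 4: Repair

Let $g\in[n]$ satisfy $gK\ge n$. Divide the first $g\lfloor n/g\rfloor$ positions into *teams* of $g$ consecutive positions. Number the members of each team $c=0,\dots,g-1$.

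**Lemma A.5.** *Suppose that each team is idle or is assigned one segment, and that its members hold this assignment in a register. A program of length $\tilde O(P+g)$ and word size $\tilde O(P)$ leaves at each position $k$ the sum of $F_l(k)$ over the assigned segments.*

*Proof.* Member $c$ is responsible for the query indices $cK+i$ with $i\in[K]$. Let $l$ be the segment of its team. Idle and leftover positions use $l=c=0$, and we discard their results at the end.

**Loading.** Let $\Gamma$ be the least power of two above $K\max\{f,C\}$. For $0\le\nu<P+g$, define the constants
$$\Psi_\nu=\sum_{u=1}^{2K}\sum_a\psi_a(\nu K+u)\,\Gamma^{fu+a},\qquad\Upsilon_\nu=\sum_{u=1}^{2K}y_{\nu K+u}\,\Gamma^u .$$
Each position obtains $\Psi_{l+c}=\sum_\nu\mathbb 1[\nu=l+c]\,\Psi_\nu$, and likewise $\Upsilon_{l+c}$. This takes $O(P+g)$ instructions.

**Finding the matches.** Using $fK$ gated products, each position computes
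$$G=\sum_{i=1}^K\sum_a\phi_a(cK+i)\,\Gamma^{f(K+1-i)-a}\,\Psi_{l+c}.$$
When $G$ is expanded in powers of $\Gamma$, each coefficient is at most $fK<\Gamma$. So the coefficients are the digits of $G$.

The term $(u,a')$ of $\Psi_{l+c}$ and the term $(i,a)$ of the sum contribute to the exponent $f(K+1+u-i)+a'-a$. Since $|a'-a|<f$, this exponent equals $f(K+1+j)$ exactly when $a'=a$ and $u=i+j$. For $0\le j<K$, the digit at this exponent is therefore
$$\sum_{i=1}^K\sum_a\phi_a(cK+i)\,\psi_a(lK+j+cK+i).$$
Because $gK\ge n$, the sum of these digits over the team is $D_{lK+j}$.

Read the $O(fK)$ digits of $G$. On reaching the digit for $j$, sum it over the team by a strided sum, and let all members read the total from member $0$. Every member then knows the bit $I_j=\mathbb 1[D_{lK+j}=0]$.

**Summing the labels.** As the bits $I_j$ appear, each position accumulates
$$G'=\sum_{j=0}^{K-1}I_j\,\Gamma^{K-j}\,\Upsilon_{l+c}.$$
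The coefficients are at most $KC<\Gamma$. For $i\in[K]$, the digit at exponent $K+i$ is
$$\sum_jI_j\,y_{lK+j+cK+i}=F_l(cK+i).$$

Set $G'=0$ at idle and leftover positions, and read the digits of $G'$. For each $i\in[K]$, a sum with stride $g$ leaves the total over all teams at position $c+1$. Position $k=cK+i$, if it exists, copies that total. Every $k\in[n]$ has this form with $c<g$.

Everything after loading takes $\tilde O(K)$ instructions, and all numbers have $\tilde O(K)$ bits. $\square$

### A.5 Proof of Theorem 3.1

Take $P=\lceil\sqrt T\rceil$. The segments cover all starts, so the required output is $\sum_{l<P}F_l(k)$.

**Case $n\ge P$.** Put $g=\lfloor n/P\rfloor$. Then $gK=2gP>n$, and there are at least $P$ teams. Assign segment $l$ to team $l$ and apply Lemma A.5. Since $g\le T/P\le P$, the length is $\tilde O(P)$.

**Case $n<P$.** Run the program of Lemma A.4 and maintain a counter, initially zero. As each pair $(U_l,S_l(k))$ appears, test whether $2^\kappa$ divides $U_l$.

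- If it does, add $S_l(k)\bmod2^\kappa$ to the output. By Lemma A.3, this equals $F_l(k)$.
- If it does not, increase the counter and assign segment $l$ to the position whose index equals the counter.

By Lemma A.2 the counter stays below $n$, so every dirty segment is assigned to its own position. Lemma A.5 with $g=1$ then adds the contributions of the dirty segments.

In both cases the length and word size are $\tilde O(\sqrt T)$. The output is at most $TC$, so it is short, and Lemma E.2 proves part 1. In an $m$-decodable corpus, a window with $m$ masks has exactly one match. This proves part 2. $\square$

## B Fixed Bit Complexity

**Theorem B.1.** *For every integer $1\le B\le\sqrt T$, the conclusions of Theorem 3.1 hold for a Transformer of constant width, depth $\tilde O(T/B)$ and bit complexity $\tilde O(B)$.*

*Proof.* Take $P=B$, and process the starts in $\lceil T/(PK)\rceil$ consecutive batches of $P$ segments. Lemmas A.2–A.5 use nothing about $\psi$ and $y$ except their ranges, so they apply to each batch after shifting the indices. We run the program of Section A.5 on each batch and add the outputs.

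Each batch takes $\tilde O(P)$ instructions, apart from the loading step in the case $n\ge P$. In batch $\omega$, member $c$ of team $l<P$ needs the constants $\Psi_\nu,\Upsilon_\nu$ with $\nu=\omega P+l+c$, where we extend their definition to all $\nu\ge0$. For $\omega=0$, we load them as before in $O(P+g)$ instructions. For $\omega\ge1$, there are two cases.

- If $c+P<g$, then member $c+P$ of the same team held these constants in the previous batch, and we copy them by (I3).
- Otherwise $\nu$ is one of fewer than $2P$ values, and we load the constants directly.

Since $g\le T/P$, the total length is $\tilde O\big(g+P\lceil T/(PK)\rceil\big)=\tilde O(T/B)$. The word size is $\tilde O(B)$. Lemma E.2 completes the proof. $\square$

## C Proof of Theorem 3.2

**Many corpora are decodable.** Let $N=\lfloor T/n\rfloor$. Call a corpus position $u$ *free* if $u\le Nn$ and $u\bmod n\in\{1,\dots,m\}$. Every window contains at most $m$ free positions. Choose the tokens at all other positions independently and uniformly.

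For two starts $t\ne t'$, at least $n-2m\ge3n/5$ indices $i$ have neither $t+i$ nor $t'+i$ free. The pairs $\{t+i,t'+i\}$ are the edges of a forest. So, for these indices, the events $\boldsymbol x_{t+i}\ne\boldsymbol x_{t'+i}$ are independent and have probability $1/2$. The expected number that occur exceeds $m$ by at least $n/10$. By Hoeffding's inequality, at most $m$ of them occur with probability at most $e^{-n/50}\le T^{-2}$.

There are at most $T^2/2$ pairs of starts. Thus, with probability at least $1/2$, every way of filling the free positions gives an $m$-decodable corpus. In particular, at least $2^{T-1}$ corpora are $m$-decodable.

**Counting architectures.** Consider a Transformer with at most $W$ parameters. Delete the blocks, heads and hidden coordinates that meet no nonzero weight, and then pad with zeros. The result fits into one fixed architecture in which the depth, the number of heads and all hidden dimensions equal $W$. That architecture has $O(dW+W^4)$ weights. So there are $(2dW)^{O(W)}$ choices for a set of $W$ weights that contains all the nonzero ones.

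**Part 1.** Transformers with at most $W$ parameters and bit complexity at most $B$ compute at most $2^{O(W(B+\log(2dW)))}$ functions. A corpus is determined by its first $n-m$ tokens and the function of a Transformer that memorizes it. Indeed, we can query the windows from left to right with their last $m$ tokens masked. So at least $2^{T-1-(n-m)}\ge2^{T/2}$ functions are needed.

**Part 2.** We may assume $W\le T$. Fix the tokens outside the free positions so that every filling is decodable. Consider the $N$ windows with starts $0,n,\dots,(N-1)n$, with their free positions masked. These queries do not depend on the filling. The $mN$ outputs at their masked positions must therefore take all $2^{mN}$ patterns.

We use Warren's bound in the form given by Goldberg & Jerrum (1995): $s\ge W$ polynomials of degree at most $\Delta$ in $W$ real variables have at most $(8e\Delta s/W)^W$ sign vectors in $\{-,0,+\}^s$.

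Fix the set of $W$ weights that may be nonzero, and refine a partition of $\mathbb R^W$ one subblock at a time. Suppose that on some region all earlier ReLU signs and hardmax maximizer sets are constant for the $N$ queries. The earlier attention matrices are then constant on the region. The embedded inputs have degree $2$ in the weights, and each subblock adds at most $2$. So all current activations are polynomials of degree at most $4W+2$.

The branching of the next subblock is determined by the signs of at most $Nn^3W$ polynomials of degree $O(W)$, namely its ReLU inputs or its score differences. Each region therefore splits into $T^{O(W)}$ regions. The same bound applies to the final comparison of the outputs with $1/2$.

There are $2W+1$ refinements, so
$$2^{mN}\le(2dW)^{O(W)}\,T^{O(W^2)}.$$
Since $N\ge T/(2n)$, the claim follows. $\square$

## D Other Tasks

### D.1 Proof of Theorem 4.1

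For each $\boldsymbol v\in\mathcal V$, run the program of Theorem 3.1 with labels $y_u=\mathbb 1[\boldsymbol x_u=\boldsymbol v]$ and a separate output register. At position $k$, this register receives
$$c_{k,\boldsymbol v}=\big|\{t\in\mathcal M(\boldsymbol Q):\boldsymbol x_{t+k}=\boldsymbol v\}\big|.$$
The conversion in Lemma E.2 applies with additional coordinates for the $V$ outputs, each rounded separately. Every block still has $O(1)$ nonzero weights, so there are $\tilde O(d+V\sqrt T)$ parameters.

The query determines $\mathcal S$, and $t$ is uniform and independent of $\mathcal S$. So, conditionally on $\boldsymbol Q$, the start $t$ is uniform on $\mathcal M(\boldsymbol Q)$. The normalized counts are therefore the conditional law of $\boldsymbol x_{t+k}$. By Gibbs' inequality, they minimize the conditional cross-entropy for every $k$ and every $\boldsymbol Q$ of positive probability. Hence they minimize $\mathcal L$. $\square$

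### D.2 Proof of Theorem 4.2

Concatenate the inputs and their labels into a corpus of length $T=nN$, and take $\mathcal T=\{0,n,\dots,(N-1)n\}$. A query as in the statement has the single match $(i-1)n$. Part 1 of Theorem 3.1 gives the output $\boldsymbol Y^{(i)}$. $\square$

## E Technical Lemmas

**Lemma E.1.** *Let $\eta\le1/2$ be a power of two and let $h\in\mathbb N$. There are $h$ feedforward subblocks, each with two hidden units and bit complexity $O(h+\log(1/\eta))$, whose composition maps $(z,0)$ to $(z-\lfloor z\rfloor,\lfloor z\rfloor)$. This holds whenever $0<z<2^h$ and $z$ has distance at least $\eta$ from every integer.*

*Proof.* For $i=h-1,\dots,0$, let $z$ be the current first coordinate and compute
$$b=\sigma_R\big((z-2^i)/\eta\big)-\sigma_R\big((z-2^i)/\eta-1\big)=\mathbb 1[z>2^i].$$
Move $2^ib$ from the first coordinate to the second. This leaves the first coordinate in $(0,2^i)$ and preserves its distance from the integers. $\square$

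**Lemma E.2.** *There is an injective map $\mathrm{id}$ from $\mathcal V\cup\{*\}$ to nonnegative integers of $O(\lambda)$ bits with the following property. Suppose that a program of length $L_0$ and word size $B_0\ge1$ always outputs short nonnegative integers. Then a Transformer of constant width, depth $O(L_0)+\tilde O(1)$ and bit complexity $O(B_0+\log L_0)+\tilde O(1)$ gives exactly the same outputs on every query, under both softmax and hardmax.*

*Proof.* **Tokenwise instructions.** Each register is one coordinate. The identity $z=\sigma_R(z)-\sigma_R(-z)$ lets a feedforward subblock cancel the old value of a coordinate and write a new one. So (I1) and (I2) each take one block with zero attention weights.

**Input.** By Park et al. (2021, Lemma 13), for any $N$ points in $\mathbb R^d$ there is a unit vector $\boldsymbol u$ such that all pairs of the points satisfy
$$|\boldsymbol u^\top(\boldsymbol v-\boldsymbol v')|\ge N^{-2}\sqrt{8/(\pi d)}\,\|\boldsymbol v-\boldsymbol v'\|.$$
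Apply this to $\mathcal V\cup\{*\}$. Scale $\boldsymbol u$ by $(V+1)^2\sqrt{\pi d/8}\,(r\sqrt d+1)/\delta$, and round it to the nearest integer vector $\boldsymbol w$. Rounding changes each difference of projections by at most $r\sqrt d$. Hence the numbers $\boldsymbol w^\top\boldsymbol v$ are at least $1$ apart, and their magnitudes are $2^{O(\lambda)}$.

Let $\eta$ be the largest power of two that is at most $1/(4V+4)$. For each $\boldsymbol v$, at most two multiples of $\eta$ modulo $1$ shift $\boldsymbol w^\top\boldsymbol v$ to distance less than $\eta$ from an integer. So there are a multiple $c_0$ of $\eta$ and an integer $M_0=2^{O(\lambda)}$ such that every $\boldsymbol w^\top\boldsymbol v+c_0$ lies in $(0,M_0)$, at distance at least $\eta$ from the integers. Define
$$\mathrm{id}(\boldsymbol v)=\lfloor\boldsymbol w^\top\boldsymbol v+c_0\rfloor .$$
This map is injective because the projections are at least $1$ apart.

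Let $\boldsymbol e$ have a single nonzero entry $\pm M_0$, placed and signed so that the integer $M_1=\boldsymbol w^\top\boldsymbol e$ is at least $M_0$. The input embedding and one bias compute $\boldsymbol w^\top(\boldsymbol q_k+k\boldsymbol e)+c_0$. Lemma E.1 gives its floor $kM_1+\mathrm{id}(\boldsymbol q_k)$. Short arithmetic, which uses only (I1) and (I2), then recovers $k$, $k^2$ and $\mathrm{id}(\boldsymbol q_k)$ exactly. We keep permanent coordinates for $1$, $k$ and $k^2$.

**Reading another position.** For (I3) we use the standard quadratic score, as in Yang et al. (2026). Position $k$ has the attention query $(w[k],1)$. Position $j$ has the key $\tau(2j,-j^2)$ and the value $v[j]$. The score is
$$\tau\big(w[k]^2-(j-w[k])^2\big),$$
which is uniquely maximized at $j=w[k]$. The head writes into a scratch coordinate that holds zero. The feedforward subblock moves the result to $u$ and clears the scratch coordinate. Under hardmax, the simulation is exact.

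**Softmax error.** Let $\epsilon_s$ be the largest error of any register after $s$ instructions, so that $\epsilon_0=0$. Put $\zeta=ne^{-\tau/2}$, and suppose $\epsilon_s\le1/4$.

In (I3), the correct position leads every other score by at least $\tau\big((3/4)^2-(1/4)^2\big)=\tau/2$. The other positions therefore receive total weight at most $\zeta$, and the new error is at most $\epsilon_s+2^{B_0+1}\zeta$. Instructions (I1) and (I2) multiply the error by at most $2^{B_0+1}$. In all cases,
$$\epsilon_{s+1}\le2^{B_0+1}(\epsilon_s+\zeta).$$
Take $\tau=2(B_0+2)L_0+2\lceil\ln(4n)\rceil$. Induction gives $\epsilon_s\le2^{(B_0+2)s}\zeta\le1/4$ for all $s\le L_0$. The integer $\tau$ has $O(\log(2nB_0L_0))$ bits.

**Output.** Add $1/2$ to the output register. Apply Lemma E.1 with $\eta=1/4$, writing into a coordinate that has held zero throughout. That coordinate now holds the exact output of the program, and the output embedding reads it. $\square$
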